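# The Price of Determinism in Cost-Aware Information Directed Sampling on Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cost-aware information directed sampling (Paria et al., 2020) rests on the premise that, under a Gaussian process prior, the information ratio can be minimized over single points instead of distributions. We determine what this simplification costs in cost-weighted cumulative regret, for a fixed Gaussian prior on a finite domain without duplicate points, Gaussian noise, and a budget $\Lambda\to\infty$. Consider any policy that only evaluates points whose ratio, computed from the exact posterior expected maximum, is within a constant factor of the smallest. Its Bayesian regret is $0$, $\Theta(\log\Lambda)$, $\Theta(\sqrt{\Lambda\log\Lambda})$ or $\Theta(\Lambda)$, and a simple condition on the prior decides which. Every positive definite kernel falls in the third case. For these kernels we find the exact leading constant for the cost-weighted minimizer, and show that with equal costs its almost sure regret is half the Lai–Robbins rate. Minimizing the same ratio over distributions gives Bayesian regret $O(\log^3\Lambda)$ in all four cases.

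**Keywords:** Bayesian Optimization, Information Ratio, Lower Bounds, Renewal Theory

## 1. Introduction

In many applications of Bayesian optimization (BO), some experiments cost far more than others. An algorithm must then weigh the regret of an evaluation, the information it provides, and its price. Information directed sampling (IDS) handles the first two by minimizing squared regret per unit of information over *distributions* on the domain (Russo and Van Roy, 2018).

Paria et al. (2020) adapt IDS to Gaussian processes (GPs) with known costs. They argue that GPs make randomization unnecessary, and minimize the ratio over single points (their Equation 2). To obtain their algorithm, CostIDS, they replace the posterior expected maximum by an upper confidence bound (UCB) and multiply the ratio by the cost. They also add a guard, which requires the unweighted ratio of the chosen point to be within a factor $\rho$ of the minimum. Their regret bound has order $\sqrt{\rho\lambda_{\max}\Lambda\beta\gamma}$. Here $\lambda_{\max}$ is the largest cost, $\beta$ is logarithmic in $\Lambda$, and $\gamma$ is the maximum information gain.

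We ask how far a bound of this form can be improved, with and without randomization. The answer comes from a simple mechanism. After $t$ steps, the apparent optimum has posterior variance about $1/t$. Its ratio therefore looks acceptable as soon as its posterior expected regret falls to about $\sqrt{\log t/t}$. The pointwise rule then stops exploring, and that regret is paid at every step. The rule thus makes a square-root bound tight even on easy problems.

**Our Contributions.** All results concern a fixed Gaussian prior on a finite domain without duplicate points, fixed positive costs, and Gaussian noise.

- We classify the Bayesian regret of every policy that obeys the guard with the exact expected maximum (Theorem 4). If the kernel matrix has rank at least two and no possible maximizer has a known value, the regret is $\Theta(\sqrt{\Lambda\log\Lambda})$. No use of the costs or the budget within the guard improves this order.
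- For positive definite kernels, we find the leading constants of the expected and the almost sure regret of the cost-weighted minimizer (Theorem 5). Both are governed by the cost of the most expensive suboptimal point.
- We show that the randomized minimizer of the same ratio has Bayesian regret $O(\log^3\Lambda)$ (Theorem 6).
- For positive definite kernels, we find the almost sure regret of CostIDS itself. Its leading term is never smaller than that of cost-blind GP-UCB with the same confidence parameter (Proposition 7).

**Scope.** Theorems 4 and 5 concern the exact ratio. They do not apply to its UCB surrogate, whose exploration is driven by an external clock, or to deterministic policies in general. We study cumulative regret, and claim no lower bound on the regret of the best sampled point.

## 2. Related Work

The closest negative result is the "known standard" example of Russo and Van Roy (2018). There, one of two Bernoulli arms has a known mean, and stationary deterministic policies can suffer linear regret. The easy case (b) of Theorem 4 is its Gaussian counterpart. Our main lower bound needs no known or uninformative point.

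The results we know for deterministic ratio rules are otherwise upper bounds. Kirschner and Krause (2018) analyze a deterministic frequentist IDS. Kirschner et al. (2020) observe that it matches their $\tilde O(\sqrt T)$ bound for randomized IDS in locally observable games, which include bandits. With equal costs, the rule we study is also the EST rule of Wang et al. (2016), with the posterior expected maximum as its estimate of the optimum.

The benchmarks for finitely many arms are the $\log T$ regret of Lai and Robbins (1985) and the $\log^2T$ Bayesian regret of Lai (1987); see also Atsidakou et al. (2023). Almost sure regret can lie below the Lai–Robbins rate (Cowan and Katehakis, 2020). Kirschner et al. (2021) design an asymptotically optimal frequentist IDS. Singhvi et al. (2026) prove first-order optimality of randomized IDS in a Gaussian model whose dimension grows with the horizon. For continuous domains, see Scarlett (2018) and Iwazaki (2025).

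We borrow two tools. The exact constant uses the nonlinear renewal theorem of Lai and Siegmund (1977). The randomized bound uses the mixing arguments of Kirschner et al. (2020).

## 3. Background

**Gaussian Processes.** Let $f\sim\mathcal{GP}(\mu,\kappa)$ on a domain $\mathcal X$, with maximum $f^*$. Evaluating $x_t$ costs a known amount $\lambda(x_t)>0$ and returns $f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. We write $\lambda_{\min}$ and $\lambda_{\max}$ for the smallest and largest costs. The posterior expectation, mean and standard deviation before step $t$ are $\mathbb E_t$, $\mu_t$ and $\sigma_t$. Appendix A collects the facts we need.

**Assumption 1** *The domain has $2\le K<\infty$ points, and no two of them have almost surely equal values. The prior, the costs and $\sigma$ do not depend on $\Lambda$.*

The maximizer $x^*$ is then almost surely unique. We call $x$ a *contender* if $\mathbb P(x^*=x)>0$.

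**Information Directed Sampling.** The posterior expected regret of $x$ is $\Delta_t(x)=\mathbb E_tf^*-\mu_t(x)$. Its information gain about $f$ is $\mathrm{IG}_t(x)=\frac12\log(1+\sigma_t(x)^2/\sigma^2)$. Like Paria et al. (2020), we mostly use $\sigma_t(x)^2$ in its place. The two agree up to constant factors.

**Overshoots.** For $g>0$, consider a random walk with $\mathcal N(g^2/2,g^2)$ steps. Let $H_g$ be its first positive value. Its overshoot over a distant level converges in law to a variable $\chi_g$ with density $\mathbb P(H_g>u)/\mathbb EH_g$ on $u>0$. We use the classical function (Siegmund, 1985)

$$\nu(g)=\mathbb Ee^{-\chi_g}=\frac{1-\mathbb Ee^{-H_g}}{\mathbb EH_g}=\frac2{g^2}\exp\Big(-2\sum_{n\ge1}\frac{\Phi(-g\sqrt n/2)}{n}\Big),\tag{1}$$

where $\Phi$ is the standard normal distribution function.

## 4. Deterministic and Randomized Cost-aware IDS

Define $\mathcal R_t(x)=\Delta_t(x)^2/\sigma_t(x)^2$, with $0/0=0$ and $a/0=\infty$ for $a>0$. The **deterministic rule** is

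$$x_t\in\operatorname*{argmin}_{x}\ \lambda(x)\mathcal R_t(x).\tag{2}$$

The **randomized rule** draws $x_t$ from

$$\pi_t\in\operatorname*{argmin}_{\pi}\ \frac{\big(\mathbb E_{x\sim\pi}[\lambda(x)\Delta_t(x)]\big)^2}{\mathbb E_{x\sim\pi}[\lambda(x)]\ \mathbb E_{x\sim\pi}[\sigma_t(x)^2]}.\tag{3}$$

On point masses, the objective in (3) equals the one in (2).

**Definition 1 (Guarded policies)** *For $1\le\rho<\infty$, a policy is $\rho$-guarded if $\mathcal R_t(x_t)\le\rho\min_x\mathcal R_t(x)$ at every step.*

A guarded policy may choose among the permitted points in any way, including at random or with knowledge of the budget. Rule (2) is guarded with $\rho=\lambda_{\max}/\lambda_{\min}$. Its version with $\mathrm{IG}_t$ in the denominator is guarded with a larger constant. With equal costs, that version is Equation 2 of Paria et al. (2020).

**Proposition 2** *Suppose Assumption 1 holds and every contender has positive prior variance. There is a constant $C$, depending only on the prior and $\sigma$, such that every $\rho$-guarded policy satisfies, on every history,*

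$$\mathcal R_t(x_t)\le C\rho\log(t+1),\qquad \sum_{t\le T}\Delta_t(x_t)\le C\sqrt{\rho T\log(T+1)}.$$

**CostIDS.** Let $\beta_t=b\log t+b'$ with $b,b'>0$. Let $\mathcal U_t=\max_x\{\mu_t(x)+\sqrt{\beta_t}\sigma_t(x)\}$ and $\tilde{\mathcal R}_t(x)=(\mathcal U_t-\mu_t(x))^2/\sigma_t(x)^2$. CostIDS minimizes $\lambda\tilde{\mathcal R}_t$ subject to $\tilde{\mathcal R}_t\le\rho\min\tilde{\mathcal R}_t$. For a positive definite kernel, $\min\tilde{\mathcal R}_t=\beta_t$, attained exactly at the UCB maximizers. Thus $\rho=1$ gives GP-UCB (Srinivas et al., 2010).

## 5. Regret Bounds

We use the cost-weighted regret of Paria et al. (2020).

**Definition 3 (Regret wrt. $\Lambda$)** *Let $t_\Lambda$ be the largest $t$ with $\sum_{i\le t}\lambda(x_i)\le\Lambda$, and let*

$$R_\Lambda=\sum_{t\le t_\Lambda}\lambda(x_t)\,(f^*-f(x_t)).$$

The event $\{t\le t_\Lambda\}$ is determined before the $t$-th observation, so

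$$\mathbb ER_\Lambda=\mathbb E\sum_{t\le t_\Lambda}\lambda(x_t)\Delta_t(x_t).\tag{4}$$

**Theorem 4 (Classification)** *Under Assumption 1, there are $c,C>0$, depending only on the prior, the costs and $\sigma$, with the following property. For each $\rho$ and all sufficiently large $\Lambda$, every $\rho$-guarded policy satisfies the following.*

*(a) If there is only one contender, then $\mathbb ER_\Lambda=0$.*

*(b) If there are several contenders and one has zero prior variance, then $c\Lambda\le\mathbb ER_\Lambda\le C\Lambda$.*

*(c) If there are several contenders, all of positive variance, and the kernel matrix has rank one, then $c\log\Lambda\le\mathbb ER_\Lambda\le C\sqrt\rho\log\Lambda$.*

*(d) If all contenders have positive variance and the kernel matrix has rank at least two, then*

$$c\sqrt{\Lambda\log\Lambda/\rho}\ \le\ \mathbb ER_\Lambda\ \le\ C\sqrt{\rho\Lambda\log\Lambda}.$$

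For positive definite kernels we can identify the constant. Define the scaled gaps, the largest cost of a suboptimal point, and the set of points attaining it:

$$g_y=\frac{f^*-f(y)}{\sigma},\qquad\lambda^\dagger=\max_{y\ne x^*}\lambda(y),\qquad J=\{y\ne x^*:\lambda(y)=\lambda^\dagger\}.$$

With weights $w_y=g_y$, put

$$\bar\nu=\sum_{y\in J}\nu(g_y)\ \mathbb E_\chi\left[\frac{w_y}{w_y+\sum_{y'\in J\setminus\{y\}}w_{y'}e^{-\chi_{y'}}}\right].\tag{5}$$

The inner expectation is over independent $\chi_{y'}$ distributed as $\chi_{g_{y'}}$, with $f$ held fixed. If $J=\{y\}$, as happens when the costs are distinct or $K=2$, then $\bar\nu=\nu(g_y)$.

**Theorem 5 (Exact regret)** *Suppose Assumption 1 holds and the kernel matrix is positive definite. Then $0<\bar\nu\le1$, and as $\Lambda\to\infty$ the deterministic rule (2) satisfies*

$$\mathbb ER_\Lambda\sim2\sigma\,\mathbb E\big[\sqrt{\lambda^\dagger}\,\bar\nu\big]\sqrt{\Lambda\log\Lambda},\tag{6}$$

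$$R_\Lambda\sim\lambda^\dagger\sum_{y\ne x^*}\frac{\sigma^2}{f^*-f(y)}\,\log\Lambda\quad\text{almost surely}.\tag{7}$$

*If $\mathrm{IG}_t$ replaces $\sigma_t^2$ in the rule, the same holds with $w_y=g_ye^{g_y^2/4}$.*

Compare (6) with the form $\sqrt{\lambda_{\max}\Lambda\beta\gamma}$. The information gain disappears, since the constant is at most $2\sigma\sqrt{\lambda_{\max}}$ whatever the kernel and the number of points. The factors $\sqrt\Lambda$ and $\sqrt\beta$ remain, and $\lambda_{\max}$ improves only to $\lambda^\dagger$.

With unit costs, (7) is half the Lai–Robbins rate $\sum_{y\ne x^*}2\sigma^2\log\Lambda/(f^*-f(y))$. There is no contradiction, because that bound assumes subpolynomial expected regret. Typical runs look very good, and the expectation comes from rare runs that settle on a wrong point.

**Theorem 6 (Randomization)** *Under Assumption 1, the randomized rule (3) satisfies $\mathbb ER_\Lambda=O(\log^3\Lambda)$. The constant depends on the prior, the costs and $\sigma$.*

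Finally, we turn to the UCB surrogate.

**Proposition 7** *Suppose Assumption 1 holds and the kernel matrix is positive definite. Then CostIDS with $\rho\ge1$ satisfies, almost surely,*

$$R_\Lambda\sim b\sigma^2\sum_{y\ne x^*}\frac{\min\{\rho\lambda(y),\lambda_{\max}\}}{f^*-f(y)}\,\log\Lambda.$$

This is smallest at $\rho=1$. To first order, the cost factor adds evaluations of cheap suboptimal points and saves none at expensive ones.

## 6. Examples

**Two independent points.** Take two independent standard normal values, unit costs and $\sigma=1$. The deterministic rule has $\mathbb ER_\Lambda\sim2\,\mathbb E[\nu(\sqrt2|N|)]\sqrt{\Lambda\log\Lambda}$, where $N$ is standard normal. The randomized rule has regret $O(\log^3\Lambda)$.

**Standard kernels.** Squared exponential and Matérn kernels are positive definite on every finite grid, so the same separation holds there. Suppose one grid point $e$ costs $M>1$ and the others cost $1$. Then the constant in (6) is at least $2\sigma\sqrt M\,\mathbb E[\nu(g_e)\mathbf 1\{x^*\ne e\}]$. It grows as $\sqrt M$ even if $e$ is very unlikely to be optimal.

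**Linear kernel.** Let $f(x)=\langle x,\theta\rangle$ with $\theta\sim\mathcal N(0,I_d)$. On $\{-1,1\}^d$, guarded policies have Bayesian regret $\Theta(\log\Lambda)$ for $d=1$ and $\Theta(\sqrt{\Lambda\log\Lambda})$ for $d\ge2$. On $\{0,1\}^d$ their regret is linear, because the origin is a contender with a known value.

## 7. Conclusion

For fixed Gaussian priors on finite domains, we determined the order of the regret of every policy that approximately minimizes the exact pointwise information ratio. For positive definite kernels the order is $\sqrt{\Lambda\log\Lambda}$, while minimizing over distributions gives polylogarithmic regret. The exact regret of the deterministic rule on continuous domains remains open.

## Appendix A. Gaussian Processes

We rescale so that $\sigma=1$. Constants $c,C>0$ may change between occurrences. They depend on the prior and the costs, but not on $\rho$ or the policy.

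**Variances.** Write $f(x)=\mu(x)+\langle a_x,\theta\rangle$ with $\theta\sim\mathcal N(0,I)$. The rank of the kernel matrix is the dimension of the span of the $a_x$. The posterior of $\theta$ is Gaussian with precision matrix $P_t=I+\sum_{i<t}a_{x_i}a_{x_i}^\top$. In particular, it has the same contenders as the prior.

Let $n_t(x)$ count the evaluations of $x$ before step $t$. From $I+n_t(x)a_xa_x^\top\preceq P_t\preceq CtI$ we get

$$\sigma_t(x)^2\le\min\{C,1/n_t(x)\},\qquad\operatorname{Var}_t\langle a,\theta\rangle\ge c\|a\|^2/t\quad\text{for all }a.\tag{8}$$

Summing over the evaluations of each point gives

$$\sum_{t\le T}\sigma_t(x_t)\le C\sqrt T,\qquad\sum_{t\le T}\sigma_t(x_t)^2\le C\log(T+1).\tag{9}$$

**Expected regret.** Let $\phi$ be the standard normal density and $\psi(z)=\mathbb E(N-z)_+$. Then $\psi\le\phi$ on $[0,\infty)$. The function $h(z)=\psi(z)/z$ is decreasing on $(0,\infty)$, and $h(z)\sim\phi(z)/z^3$ as $z\to\infty$.

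Given a reference point $x$, let $m_t(y)$ and $s_t(y)$ be the posterior mean and standard deviation of $f(x)-f(y)$. Set $z_t(y)=m_t(y)/s_t(y)$ and $z_t=\min_yz_t(y)$, where $y$ ranges over the points with $a_y\ne a_x$. If $x$ maximizes $\mu_t$, then $\Delta_t(x)=\mathbb E_t\max_y(f(y)-f(x))_+$ over the same range. Therefore

$$\max_y s_t(y)\psi(z_t(y))\le\Delta_t(x)\le\sum_y s_t(y)\psi(z_t(y)).\tag{10}$$

When $m_t(y)>0$, the term for $y$ equals $m_t(y)h(z_t(y))$.

**Positive definite kernels.** Let $Q$ be the inverse of the kernel matrix. The posterior precision of $f$ is $Q+\operatorname{diag}(n_t)$, so $\sigma_t(y)^{-2}\le Q_{yy}+n_t(y)$. Suppose $\sigma_t\to0$ at every point. Then all counts diverge, and the posterior correlations between distinct points tend to zero. The Schur complement and the equation for the posterior mean give

$$\sigma_t(y)^{-2}=n_t(y)+Q_{yy}+o(1),\qquad\mu_t(y)=f(y)+\bar\epsilon_{y,n_t(y)}+\frac{[Q(\mu-\mu_t)]_y}{n_t(y)}.\tag{11}$$

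Here $\bar\epsilon_{y,n}$ is the average noise in the first $n$ evaluations of $y$. We generate the noise in advance, as an independent i.i.d. sequence for each point.

## Appendix B. Missing Proofs

### B.1 Bounded ratio and consistency

**Proof (Proposition 2)** The first step is a finite-domain form of Proposition 1 of Paria et al. (2020). Let $\beta=\log(t+1)$, and let $u$ maximize $\mu_t+\sqrt\beta\sigma_t$ among the contenders. Then

$$\mathbb E_tf^*\le\mu_t(u)+\sqrt\beta\,\sigma_t(u)+\sum_x\sigma_t(x)\psi(\sqrt\beta).$$

The last sum is at most $C/\sqrt t$, which by (8) is at most $C\sigma_t(u)$. Hence $\mathcal R_t(u)\le C\log(t+1)$, and the guard gives the first claim. The second follows from (9). ■

**Lemma 8** *Under the hypotheses of Proposition 2, for all $\rho$ and $\varepsilon>0$ there is $t_1$ such that every $\rho$-guarded policy satisfies*

$$\mathbb P\Big(\sup_{t\ge t_1}\max_y|\mu_t(y)-f(y)|>\varepsilon\Big)\le\varepsilon.$$

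*Moreover, $\mu_t\to f$ and $\sigma_t\to0$ almost surely.*

**Proof** Let $u$ be the point evaluated most often in the first $t$ steps, and let $t'\le t$ be the last of those evaluations. By (8) and Proposition 2,

$$\sigma_{t'}(u)\le C/\sqrt t,\qquad\Delta_{t'}(u)\le C\sqrt{\rho\log(t+1)/t}.$$

Suppose all posterior means stay in $[-B,B]$ and $\sigma_t(y)\ge\eta$ for some $y$. For large $t$, the difference $f(y)-f(u)$ then has mean at least $-2B$ and standard deviation at least $\eta/2$ at step $t'$. So $\Delta_{t'}(u)\ge(\eta/2)\psi(4B/\eta)$. This is impossible once $t$ exceeds a threshold that does not depend on the policy.

By Doob's inequality, the means leave $[-B,B]$ with probability at most $C/B^2$. It follows that $\mathbb E(f(y)-\mu_t(y))^2=\mathbb E\sigma_t(y)^2\to0$, uniformly over $\rho$-guarded policies. Doob's inequality also gives $\mathbb E\sup_{i\ge t}(\mu_i(y)-\mu_t(y))^2\le4\mathbb E\sigma_t(y)^2$. The claims follow, using that $\sigma_t$ is nonincreasing. ■

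We will also use a counting bound. Suppose $\mu_t(x)-\mu_t(y)\ge1/A$ for all $t\ge t_1$. At these steps $\mathcal R_t(y)\ge n_t(y)/A^2$, so Proposition 2 gives

$$n_t(y)\le t_1+C\rho A^2\log(t+1)\quad\text{for all }t.\tag{12}$$

### B.2 The classification

**Proof (Theorem 4)** We have $\lfloor\Lambda/\lambda_{\max}\rfloor\le t_\Lambda\le\Lambda/\lambda_{\min}$. By (4), it suffices to bound $\sum_{t\le T}\mathbb E\Delta_t(x_t)$ for deterministic $T$ of order $\Lambda$.

**(a)** The contender has ratio zero, and every other point has a positive ratio. So only the contender is evaluated.

**(b)** With several contenders, every $\Delta_t(x)$ is positive and some point has positive variance. A point of zero variance has infinite ratio and is never evaluated. When it is the maximizer, which has positive probability, every step loses at least the smallest gap. The upper bound is $\Lambda\,\mathbb E(\max f-\min f)$.

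**(c)** We may take $\theta$ to be scalar, with posterior $\mathcal N(\hat\theta_t,v_t)$. Only points with $a_x\ne0$ are evaluated, so $c/t\le v_t\le C/t$. Let $\delta_t=\min_x\Delta_t(x)$. By continuity, the maximum of $f$ is attained at a contender for every value of $\theta$. Hence some contender maximizes $\mu_t$, and the guard gives $\delta_t\le\Delta_t(x_t)\le C\sqrt\rho\,\delta_t$.

As a function of $\theta$, the maximum $f^*$ is affine plus a nonempty finite sum $\sum_kc_k(\theta-\theta_k)_+$ with $c_k>0$. Thus

$$\delta_t=\sum_kc_k\sqrt{v_t}\,\psi(u_{t,k}),\qquad u_{t,k}=|\hat\theta_t-\theta_k|/\sqrt{v_t}.$$

The posterior density at $\theta_k$ is $\phi(u_{t,k})/\sqrt{v_t}$. By Bayes' formula,

$$\mathbb E\big[\sqrt{v_t}\,\psi(u_{t,k})\big]=\phi(\theta_k)\,\mathbb E\Big[v_t\frac{\psi(u_{t,k})}{\phi(u_{t,k})}\ \Big|\ \theta=\theta_k\Big].$$

Given $\theta=\theta_k$, we have $u_{t,k}^2=v_t(\sum_{i<t}a_{x_i}\epsilon_i-\theta_k)^2$, whose expectation is at most $C$. The function $\psi/\phi$ is continuous with values in $(0,1]$ on $[0,\infty)$. So $c/t\le\mathbb E\delta_t\le C/t$, and we sum over $t$.

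**(d)** The upper bound is Proposition 2. For the lower bound, fix a contender $x$ as the reference point. We show that, with constant probability, $z_t$ never gets far past the level at which the guard forbids exploration.

*Step 1: a good event.* Choose $A\ge2$ such that

$$p=\mathbb P\big(2/A\le f(x)-f(y)\le A/2\text{ for all }y\ne x\big)>0.$$

Let $N_t=\sum_{y\ne x}n_t(y)$. Let $E$ be the event that, for all $t\ge t_0$ and $y\neq x$,

$$1/A\le m_t(y)\le A,\qquad N_t\le\log^2t,\qquad|\mu_t(x)-f(x)|\le t^{-1/3}.$$

For large $t_0$, depending on $\rho$ but not on the policy, $\mathbb P(E)\ge p/2$. Indeed, Lemma 8 and (12) give the first two conditions with probability at least $3p/4$. These imply $\sigma_t(x)^2\le2/t$. The third then follows from a union bound, since $|\mu_t(x)-f(x)|>2\sqrt{\log t}\,\sigma_t(x)$ has probability at most $t^{-2}$.

Since the rank is at least two, there are a point $y_0$ and a unit vector $v\perp a_x$ with $\langle v,a_{y_0}\rangle\ne0$. By Cauchy–Schwarz,

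$$\langle v,a_x-a_{y_0}\rangle^2\le(v^\top P_tv)\,s_t(y_0)^2\le C(1+N_t)\,s_t(y_0)^2.$$

So on $E$, for $t\ge t_0$, we have $c/\log t\le\max_ys_t(y)\le A/z_t$. For large $t_0$ this also gives $\sigma_t(x)\le\max_ys_t(y)$. Together with (10) and $\sigma_t(y)\le\sigma_t(x)+s_t(y)$, we obtain

$$z_t\le C\log t,\qquad\max_y\sigma_t(y)\le2A/z_t,\qquad h(z_t)/A\le\Delta_t(x)\le KAh(z_t).\tag{13}$$

By (8) and (13), $\mathcal R_t(x)\le Cth(z_t)^2$, while $\mathcal R_t(y)\ge z_t^2/(4A^4)$ for $y\ne x$. Define $\zeta$ by

$$h(\zeta)/\zeta=c_1/\sqrt{\rho T}$$

for a small constant $c_1$. Then $\zeta^2\sim\log T$, and on $E$ the guard implies

$$t_0\le t\le T\ \text{ and }\ z_t\ge\zeta\quad\Longrightarrow\quad x_t=x.\tag{14}$$

*Step 2: the first crossing has a small overshoot.* Put $\ell=\zeta+1/\zeta$ and $\omega=3A/\zeta$. Let $\tau$ be the first $t\ge t_0$ with $z_t>\ell$. From now on $T$ is large.

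On $E\cap\{\tau<\infty\}$, (13) gives $\tau\ge e^{c\zeta}>t_0$. It also gives $\sigma_\tau(x_{\tau-1})\le2A/\zeta$. An evaluation raises the precision at its own point by exactly one, so $\sigma_{\tau-1}(x_{\tau-1})\le\omega$.

Consider the event $F_t=\{t_0\le t<\tau,\ \sigma_t(x_t)\le\omega\}$, which is determined before the $t$-th observation. Condition on the history and on $x_t$, and suppose $F_t$ holds. Let $\xi\sim\mathcal N(0,1)$ be the standardized observation, and let $r_y$ be its correlation with $f(x)-f(y)$. Then

$$z_{t+1}=G(\xi):=\min_y\frac{z_t(y)+r_y\xi}{\sqrt{1-r_y^2}},\qquad\frac{r_y^2}{1-r_y^2}\le\sigma_t(x_t)^2\le\omega^2.$$

Hence $G$ is $\omega$-Lipschitz and $G(0)\le\ell\sqrt{1+\omega^2}\le\ell+3A\omega$.

Set $M=3A+16/p$. If the set $\{G>\ell+M\omega\}$ is nonempty, its distance $d$ from the origin is at least $16/p$, and its Gaussian measure is at most $2\phi(d)/d$. By the Lipschitz property, $G>\ell$ on one of the intervals $\pm(d-1,d)$. That interval has measure at least $\phi(d)$. Therefore

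$$\mathbb P(F_t,\ z_{t+1}>\ell+M\omega)\le\frac p8\,\mathbb P(F_t,\ \tau=t+1).$$

The events on the right are disjoint. Summing over $t$, we find that with probability at least $3p/8$, the event $E$ holds and either $\tau=\infty$ or $z_\tau\le\ell+M\omega$. We work on this event.

*Step 3: after the crossing, $z_t$ barely moves.* Suppose $\tau\le t\le T$ and only $x$ is evaluated in steps $\tau,\dots,t-1$.

Observations at $x$ do not change the conditional law of $f$ given $f(x)$. So the posterior regression coefficient $\alpha_y$ of $f(x)-f(y)$ on $f(x)$ is the same at $\tau$ and at $t$. It can be computed from the $N_\tau$ evaluations away from $x$ alone. Given only those, $f(x)$ has variance at least $c/(1+N_\tau)$, so $\alpha_y^2\le C\log^2\tau$. We have

$$m_t(y)-m_\tau(y)=\alpha_y(\mu_t(x)-\mu_\tau(x)),\qquad s_\tau(y)^2-s_t(y)^2=\alpha_y^2(\sigma_\tau(x)^2-\sigma_t(x)^2).$$

On $E$, both are at most $C\tau^{-1/4}$ in absolute value. Since $z_t^{-2}=\max_ys_t(y)^2/m_t(y)^2$ and $m_t(y)\ge1/A$, we get

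$$|z_t^{-2}-z_\tau^{-2}|\le C\tau^{-1/4}\le Ce^{-c\zeta}.$$

As $\zeta\le z_\tau\le2\zeta$, this implies $|z_t-z_\tau|\le1/\zeta$. In particular $z_t\ge\zeta$, so $x_t=x$ by (14). By induction, this continues until $T$.

*Step 4: conclusion.* Let $B=2+3AM$. We have shown that $z_t\le\zeta+B/\zeta$ for all $t_0\le t\le T$. Since $x$ maximizes $\mu_t$, (13) gives

$$\Delta_t(x_t)\ge\Delta_t(x)\ge\frac{h(\zeta+B/\zeta)}A\sim\frac{e^{-B}c_1\zeta}{A\sqrt{\rho T}}.$$

This holds with probability at least $3p/8$, and $A,B,c_1,p$ do not depend on $\rho$. Summing over $t$ gives the lower bound $c\sqrt{T\log T/\rho}$. ■

### B.3 The exact constants

We use the following form of the nonlinear renewal theorem (Lai and Siegmund, 1977; Siegmund, 1985, Chapter IX). Let $S_n$ be the walk of Section 3, and let $\xi_n$ be a function of its first $n$ steps. Assume that $\max_{k\le n}|\xi_k|/n\to0$ in probability. Assume also that for each $\varepsilon>0$ there is $\delta>0$ with

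$$\mathbb P\Big(\max_{k\le\delta n}|\xi_{n+k}-\xi_n|>\varepsilon\Big)<\varepsilon\quad\text{for all large }n.$$

Then the overshoot of $S_n+\xi_n$ at its first passage above $u$ converges in law to $\chi_g$ as $u\to\infty$.

A *record* of a sequence is a value that exceeds all earlier values.

**Lemma 9** *Let $L(n)=\frac n2(g-\bar\epsilon_n)^2+c_0$, where $g>0$, $c_0\in\mathbb R$, and $\bar\epsilon_n$ is the running average of i.i.d. standard normals. As $u\to\infty$, the records of $L$, shifted by $-u$, converge in law to the stationary renewal process with spacings distributed as $H_g$.*

**Proof** Write $L(n)=S_n+\xi_n$, with $S_n=\sum_{i\le n}(g^2/2-g\epsilon_i)$ and $\xi_n=n\bar\epsilon_n^2/2+c_0$. This is the standard repeated significance test example, and the hypotheses above follow from Kolmogorov's maximal inequality. Also $\xi_{n+1}-\xi_n\to0$ almost surely, because $\bar\epsilon_n=O(n^{-1/3})$ and $\epsilon_n=O(\log n)$.

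Fix $a>0$, and let $\tau$ be the first passage of $L$ above $u-a$. The overshoot converges to $\chi_g$. By the strong Markov property, $(L(\tau+k)-L(\tau))_{k\ge1}$ converges jointly with it, in finite-dimensional distributions, to an independent copy of $S$. Ties have probability zero in the limit. So the successive shifted records above $-a$ converge to $-a+\chi_g$, followed by independent spacings distributed as $H_g$. This is the stationary renewal process on $(-a,\infty)$, and $a$ is arbitrary. ■

**Proof (Theorem 5)** Condition on $f$, take $x^*$ as the reference point, and write $\lambda_*=\lambda(x^*)$. Asymptotic relations in Steps 1–3 hold almost surely.

*Step 1: first order.* By Lemma 8 and (12), $\mu_t\to f$, all counts diverge, and $n_t(y)=O(\log t)$ for $y\ne x^*$. Hence $x^*$ is evaluated in every window $[t-O(\log t),t]$. Also $\sigma_t(x^*)^2\sim1/t$ and $\mu_t(x^*)=f^*+O(t^{-1/3})$. For $y\ne x^*$, we have $s_t(y)=\sigma_t(y)+O(t^{-1/2})$, so (11) gives

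$$\tfrac12z_t(y)^2=L_y(n_t(y))+o(1),\qquad L_y(n)=\tfrac n2(g_y-\bar\epsilon_{y,n})^2+c_y.\tag{15}$$

Here $c_y=\frac12Q_{yy}g_y^2-g_y[Q(\mu-f)]_y$ depends only on $f$. By (10), $\Delta_t(x^*)\to0$, and so $\mathcal R_t(y)\sim z_t(y)^2\sim g_y^2n_t(y)$.

Let $\Gamma_t=\min_{y\ne x^*}\lambda(y)g_y^2n_t(y)$, which is nondecreasing. A point $y\ne x^*$ is evaluated only if $\lambda(y)g_y^2n_t(y)\le(1+o(1))\Gamma_t$. Applying this at its latest evaluation shows that $\lambda(y)g_y^2n_t(y)\sim\Gamma_t$ for every $y\ne x^*$. Thus $z_t^2\sim\Gamma_t/\lambda^\dagger$, and by (10),

$$q_t:=\frac{\lambda_*\mathcal R_t(x^*)}{\min_{y\ne x^*}\lambda(y)\mathcal R_t(y)}\sim\frac{\lambda_*t\,\Delta_t(x^*)^2}{\Gamma_t}=t\,e^{-(1+o(1))\Gamma_t/\lambda^\dagger}.\tag{16}$$

The rule evaluates $x^*$ only if $q_t\le1$. This happens in every window, so $\Gamma_t\ge(1-o(1))\lambda^\dagger\log t$. It evaluates another point only if $q_t\ge1$. Only these steps change $\Gamma_t$, each by a bounded amount, which gives the matching upper bound. Therefore

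$$n_t(y)\sim\frac{\lambda^\dagger\log t}{\lambda(y)g_y^2},\qquad\Delta_t(x^*)=t^{-1/2+o(1)},\qquad t_\Lambda=\frac\Lambda{\lambda_*}+O(\log\Lambda).\tag{17}$$

This proves (7).

*Step 2: second order.* We first show that the upper bound in (10) is asymptotically exact. Put $Z_y=f(y)-f(x^*)$, viewed under the posterior with the index $x^*$ held fixed. The error in that bound is at most the sum over pairs $y\ne y'$ of

$$\mathbb E_t\min\{Z_y,Z_{y'}\}_+\le C\,\mathbb E_t\big(Z_y/s_t(y)+Z_{y'}/s_t(y')\big)_+.$$

The Gaussian variable on the right has mean at most $-2z_t$ and variance $2+o(1)$. Since $z_t^2\sim\log t$, the error is at most $t^{-1+o(1)}$.

Points outside $J$ are negligible in the sum in (10), because $z_t(y)^2\sim(\lambda^\dagger/\lambda(y))\log t$. Using $h(z)\sim\phi(z)/z^3$ and (15), we obtain

$$\Delta_t(x^*)\sim\frac{e^{-V_t}}{\sqrt{2\pi}\,(\log t)^{3/2}},\qquad V_t=-\log\sum_{y\in J}w_ye^{-L_y(n_t(y))}.$$

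Define $\eta_t$ and $b_t$ by

$$\eta_t=\sqrt{\frac{\lambda^\dagger\log t}{\lambda_*t}}=\frac{e^{-b_t}}{\sqrt{2\pi}\,(\log t)^{3/2}}.$$

Then $b_t=\frac12\log t-2\log\log t+\text{const}$, which is eventually increasing. By (16),

$$\sqrt{q_t}\sim\Delta_t(x^*)/\eta_t\sim e^{b_t-V_t}.\tag{18}$$

By (17), $\Delta_t(y)=m_t(y)+t^{-1/2+o(1)}$, so $\frac12\mathcal R_t(y)=L_y(n_t(y))+o(1)$ for $y\ne x^*$. Call $L_y(n_t(y))$ the *level* of $y$. Up to $o(1)$ errors, the rule therefore behaves as follows.

- (R1) It evaluates $x^*$ only if $V_t\ge b_t$, and another point only if $V_t\le b_t$.
- (R2) It evaluates a point of $J$ only if that point has the lowest level in $J$.

*Step 3: identifying the counts.* For $y\in J$, let $\tau_y(u)=\min\{n\ge1:L_y(n)>u\}$, and let $\tau(u)$ be the vector of these times. Define

$$V(u)=-\log\sum_{y\in J}w_ye^{-L_y(\tau_y(u))}.$$

This is a nondecreasing, right-continuous step function. It depends only on the records of the $L_y$, and jumps exactly at those records. For large $t$, let $u=u_t$ be the smallest value with $V(u)\ge b_t$. It is a record of some $j\in J$.

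Call $t$ *$\varepsilon$-regular* if no other record of any $L_y$, $y\in J$, lies in $[u-2\varepsilon,u+2\varepsilon]$, and

$$V(u-)+\varepsilon<b_t<V(u)-\varepsilon.$$

We claim that $V_t=V(u_t)$ for all sufficiently large $\varepsilon$-regular $t$. Since $u_t\to\infty$, the errors in (R1) and (R2) are below $\varepsilon/2$ at all steps used in the argument.

Let $v\in\{u-2\varepsilon,u\}$. No record lies in $(v,v+\varepsilon]$, so a point with count $\tau_y(v)$ has level above $v+\varepsilon$. By (R2), it is not evaluated while another $y'\in J$ has count below $\tau_{y'}(v)$. Hence the vector of counts on $J$ visits both $\tau(u-2\varepsilon)$ and $\tau(u)$. These two vectors differ only in coordinate $j$.

Consider a step $t'$ before the counts reach $\tau(u)$. The level of $j$ is at most $u$, and the level of each other $y\in J$ is at most $L_y(\tau_y(u))$. So $V_{t'}\le V(u-)<b_t-\varepsilon$. But $x^*$ is evaluated at some $t'\in[t-O(\log t),t]$, where $b_{t'}=b_t-o(1)$. By (R1), the counts must have reached $\tau(u)$ by then.

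Once they have, $V_{t'}=V(u)>b_t+\varepsilon$. By (R1), they stay there through step $t$. This proves the claim.

*Step 4: the limiting overshoot.* Given $f$, the sequences $L_y$ are independent. By Lemma 9, their records shifted by $-b_t$ converge to independent stationary renewal processes. Define $\hat V$ from these limits in the same way as $V$, and let $\hat u$ be its first passage to $[0,\infty)$.

Almost surely, the limiting processes share no point and, by stationarity, $\hat V$ never equals zero. So the quantities defining regularity are almost surely continuous functions of the limiting processes. It follows that $\liminf_t\mathbb P(t\text{ is }\varepsilon\text{-regular}\mid f)\to1$ as $\varepsilon\to0$. With Step 3, this shows that $V_t-b_t$ converges in law to $\hat V(\hat u)\ge0$.

We compute the limit with Campbell's formula, starting from

$$e^{-\hat V(\hat u)}=\sum_{\text{points }u}\mathbf 1\{\hat V(u-)<0\le\hat V(u)\}\,e^{-\hat V(u)}.$$

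The process of $y$ has intensity $1/\mathbb EH_{g_y}$. Under its Palm law at $u$, we have $\hat V(u-)=u+A_y$ and $\hat V(u)=u+B_y$, where

$$e^{-A_y}=w_y+\sum_{y'\in J\setminus\{y\}}w_{y'}e^{-\chi_{y'}},\qquad e^{-A_y}-e^{-B_y}=w_y(1-e^{-H_{g_y}}),$$

and $H_{g_y}$ and the $\chi_{y'}$ are independent. Thus, using (1),

$$\mathbb Ee^{-\hat V(\hat u)}=\sum_{y\in J}\frac1{\mathbb EH_{g_y}}\,\mathbb E\int_{-B_y}^{-A_y}e^{-u-B_y}\,du=\sum_{y\in J}\frac{\mathbb E[1-e^{A_y-B_y}]}{\mathbb EH_{g_y}}=\bar\nu.$$

In particular $0<\bar\nu\le1$. Put $\Xi_t=\min\{\Delta_t(x^*)/\eta_t,2\}$. By (18), $\mathbb E[\Xi_t\mid f]\to\bar\nu$.

*Step 5: taking expectations.* At late evaluations of $x^*$ we have $q_t\le1$, so $\Delta_t(x^*)=\eta_t\Xi_t$. There are $O(\log\Lambda)$ other steps. Hence, almost surely,

$$\sum_{t\le t_\Lambda}\lambda(x_t)\Delta_t(x_t)=\lambda_*\sum_{2\le t\le\Lambda/\lambda_*}\eta_t\Xi_t+O(\log\Lambda).$$

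Both sums are bounded by a deterministic multiple of $\sqrt{\Lambda\log\Lambda}$, the first by Proposition 2. Moreover,

$$\lambda_*\sum_{2\le t\le\Lambda/\lambda_*}\eta_t\sim2\sqrt{\lambda^\dagger\Lambda\log\Lambda}.$$

Bounded convergence, over the noise and over $f$, and identity (4) now give (6).

Finally, suppose the rule uses $\mathrm{IG}_t$. We have $1/(2\,\mathrm{IG}_t)=\sigma_t^{-2}+\frac12+o(1)$. So Step 1 and (18) are unchanged, and the levels compared in (R2) become $L_y+g_y^2/4$. Writing $V_t$ in terms of these levels changes the weights to $g_ye^{g_y^2/4}$. The rest of the proof is the same. ■

### B.4 The randomized rule

**Proof (Theorem 6)** Let $T=\lceil\Lambda/\lambda_{\min}\rceil\ge2$ and $t\le T$. Let $x$ maximize $\mu_t$, and set $\delta_t=\Delta_t(x)$. If $\delta_t=0$, the rule incurs no expected regret, so assume $\delta_t>0$.

Reparametrize (3) by $q(y)\propto\pi(y)\lambda(y)$. The objective becomes $D^2/I$, where

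$$D=\sum_yq(y)\Delta_t(y),\qquad I=\sum_yq(y)\sigma_t(y)^2/\lambda(y).$$

From now on $D$ and $I$ refer to the minimizer. We compare it with two mixtures, following Kirschner et al. (2020).

First, mix it with weight $\varepsilon$ on $x$. The objective is then at most $(D-\varepsilon(D-\delta_t))^2/((1-\varepsilon)I)$. The derivative at $\varepsilon=0$ must be nonnegative, so $D\le2\delta_t$.

Second, put weight $\delta_t/\Delta_t(y)$ on a point $y$ and the rest on $x$. This shows that $D^2/I\le4\delta_tc_t$, where $c_t=\min_y\lambda(y)\Delta_t(y)/\sigma_t(y)^2$. Since $D\ge\delta_t$, we get $D\le4c_tI$. Together,

$$\mathbb E_t[\lambda(x_t)\Delta_t(x_t)]\le\min\big\{2\lambda_{\max}\delta_t,\ 4c_t\,\mathbb E_t[\sigma_t(x_t)^2]\big\}.\tag{19}$$

Steps with $\delta_t\le1/T$ contribute at most $2\lambda_{\max}$ in total.

Suppose $\delta_t>1/T$. By (10), there is a point $y$ for which $s=s_t(y)$ and $z=z_t(y)$ satisfy $s\psi(z)\ge\delta_t/K$. This gives $\delta_t\le Ks$ and $(1+z)^2\le C\log T$. Both $x$ and $y$ have expected regret at most $(K+z)s$, and one of them has standard deviation at least $s/2$. Hence $c_t\le C(1+z)/s$.

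Define

$$W=\sum_{u\ne v}\min\big\{|f(u)-f(v)|^{-1},\sqrt T\big\}.$$

With posterior probability at least $1/2$, we have $|f(x)-f(y)|\le(1+z)s$. Also $\sqrt T\ge c/s$ by (8). So $\mathbb E_tW\ge c/((1+z)s)$, and therefore $c_t\le C\log T\cdot\mathbb E_tW$.

Given the history, $x_t$ is independent of $f$. Thus (4), (19) and (9) yield

$$\mathbb ER_\Lambda\le2\lambda_{\max}+C\log T\cdot\mathbb E\Big[W\sum_{t\le T}\sigma_t(x_t)^2\Big]\le2\lambda_{\max}+C\log^2T\cdot\mathbb EW.$$

Each difference $f(u)-f(v)$ is a nonzero constant or has a bounded density. So $\mathbb EW\le C\log T$. ■

### B.5 The UCB surrogate

**Proof (Proposition 7)** Let $\rho_y=\min\{\rho,\lambda_{\max}/\lambda(y)\}$, and fix a point $e$ of cost $\lambda_{\max}$. Since $\min\tilde{\mathcal R}_t=\beta_t$, the selection rule has two properties.

- (i) If $y$ is evaluated, then $\tilde{\mathcal R}_t(y)\le\rho_y\beta_t$.
- (ii) If $e$ is evaluated, then $\tilde{\mathcal R}_t(y)\ge\rho_y\beta_t$ for every $y$.

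The posterior means are martingales bounded in $L^2$, so they converge almost surely. Infinitely often, the evaluated point has $n_t(x_t)\ge t/K-1$. At those steps, (i) and (8) show that $\mathcal U_t$ is bounded. Since $\beta_t\to\infty$, this forces $\sigma_t\to0$ at every point. Hence $\mu_t\to f$, and $\sigma_t(y)^2\sim1/n_t(y)$ by (11).

Since $\mathcal U_t\ge\mu_t(x^*)$, applying (i) at the latest evaluation of $y\ne x^*$ gives

$$n_t(y)\le(1+o(1))\rho_y\beta_t/g_y^2.$$

So for large $t$, the point $x^*$ is evaluated in $[t/2,t]$. By (i), $\mathcal U_t\to f^*$ along these evaluations. The inequality $\tilde{\mathcal R}_t(y)\ge\beta_t$ then gives $n_t(y)\ge(1-o(1))\beta_t/g_y^2$ along all $t$. This in turn implies $\mathcal U_t\to f^*$ along all $t$.

Let $t'$ be the latest evaluation of $e$ before $t$. If $e=x^*$, then $t'\sim t$. Otherwise $n_t(e)\sim\beta_t/g_e^2$, because $\rho_e=1$, and $n_{t'}(e)=n_t(e)-1$. In both cases $\beta_{t'}\sim\beta_t$. Applying (ii) at $t'$ gives the matching lower bound, so $n_t(y)\sim\rho_y\beta_t/g_y^2$.

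Multiply by $\lambda(y)g_y$, sum over $y\ne x^*$, and use $\beta_{t_\Lambda}\sim b\log\Lambda$. ■
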